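\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{A short proof of the discrete formula for the\\ Wasserstein-type distance between Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delon and Desolneux showed that quadratic optimal transport between two Gaussian mixtures becomes a finite linear program when the transport plan is required to be a Gaussian mixture too. We give a short, self-contained proof of this theorem, singular covariances included. The delicate point is that a mixture determines its components. We obtain this from a single limit, by reading Laplace transforms along the fixed curve $(t,t^3,t^9,\dots)$. The proof also gives the optimal plans and the multi-marginal version of the theorem.
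\end{abstract}

\section{Introduction}

Gaussian mixture models (GMM) describe probability distributions with few parameters, and optimal transport is a standard way to compare distributions. An optimal plan between two GMM, however, is in general not a GMM. Delon and Desolneux~\cite{DD} therefore minimize the quadratic cost over those plans that are GMM, and call the resulting distance $MW_2$. Their main theorem \cite[Proposition~4]{DD} identifies $MW_2^2$ with the value of a discrete transport problem between the components, a problem considered earlier in~\cite{CYL,CGT}.

Most of the work in their proof goes into the identifiability of GMM, that is, the uniqueness of the decomposition into Gaussian components. The extensions to other mixture families in \cite[Proposition~3.12]{DEN} and \cite[Theorem~4.1]{LZ} take identifiability as a hypothesis, so they do not shorten this part. The usual proof has two stages. One treats the real line by isolating a dominant component, following Teicher~\cite{Teicher}. One then projects the mixtures on a direction chosen outside an exceptional set, following Yakowitz and Spragins~\cite{YS}. The appendix of~\cite{DD} takes this route. Fraiman, Moreno and Ransford \cite[Theorem~3.3]{FMR} give another proof, which rests on Borel's generalization of Picard's theorem.

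In this paper we replace the direction, which has to depend on the mixtures, by one explicit curve, which does not. Along this curve, the logarithm of the Laplace transform of a Gaussian distribution is a polynomial in one variable whose coefficients list the entries of the mean and of the covariance. The curve is Kronecker's substitution~\cite{Kronecker}, a classical device in algebra that we have not seen applied to this question. Our contributions are as follows.
\begin{enumerate}
\item We prove identifiability in one step, which is the same in every dimension and for covariances of every rank.
\item We deduce a complete proof of the theorem of Delon and Desolneux, and of its multi-marginal version, that relies on no theorem from optimal transport or from the theory of mixtures.
\end{enumerate}

Section~\ref{sec:reminders} collects what is needed about transport between two Gaussian distributions. Section~\ref{sec:indep} contains the identifiability argument. The theorem is proved in Section~\ref{sec:main}, where the proof is also compared with earlier ones. Section~\ref{sec:multi} deals with several marginals.

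\section*{Notations}

\begin{itemize}
\item $\NN(m,\Sigma)$ is the Gaussian distribution with mean $m$ and positive semi-definite covariance $\Sigma$. The matrix $\Sigma$ may be singular, so Dirac masses are Gaussian.
\item A GMM is a finite convex combination of Gaussian distributions. We write $GMM_d(K)$ for the GMM on $\R^d$ with at most $K$ components, and $GMM_d(\infty)$ for all of them.
\item $T\#\mu$ is the image of the measure $\mu$ under the map $T$.
\item $\Pi(\mu_0,\mu_1)$ is the set of plans between $\mu_0$ and $\mu_1$, that is, of probability measures on $\R^d\times\R^d$ with these marginals.
\item For probability vectors $\pi_0$ and $\pi_1$, $\Pi(\pi_0,\pi_1)$ is the set of nonnegative matrices with row sums $\pi_0^k$ and column sums $\pi_1^l$. It is nonempty and compact.
\end{itemize}

\section{Reminders: transport between two Gaussian distributions}
\label{sec:reminders}

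The cost of a plan and the Wasserstein distance are defined by
\[
\CC(\gamma)=\int_{\R^d\times\R^d}\|x-y\|^2\,d\gamma(x,y),
\qquad
W_2^2(\mu_0,\mu_1)=\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\CC(\gamma).
\]
The cost depends only on moments of order at most two. This has a well-known consequence (see~\cite{DL,GS}).

\begin{lemma}\label{lem:plan}
Between any two Gaussian distributions $\NN(m_0,\Sigma_0)$ and $\NN(m_1,\Sigma_1)$ there is a $W_2$-optimal plan that is Gaussian.
\end{lemma}

\begin{proof}
Every plan has a covariance of the form
$S=\left(\begin{smallmatrix}\Sigma_0&B\\ B^{\top}&\Sigma_1\end{smallmatrix}\right)$,
and its cost is $\|m_0-m_1\|^2+\tr(\Sigma_0+\Sigma_1-2B)$. The positive semi-definite matrices of this form make up a nonempty closed set, which is bounded because their trace is fixed. If $S^*$ minimizes the above expression on this set, then $\NN((m_0,m_1),S^*)$ is an optimal plan.
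\end{proof}

When $\Sigma_0$ is invertible, the optimal plan is unique and equal to $(\mathrm{Id},T)\#\NN(m_0,\Sigma_0)$, where the optimal map $T$ is affine:
\begin{equation}\label{eq:T}
T(x)=m_1+A(x-m_0),\qquad
A=\Sigma_0^{-1/2}\bigl(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\bigr)^{1/2}\Sigma_0^{-1/2}.
\end{equation}
This classical fact~\cite{DL,KS} is checked in the Appendix. We use it only to write the optimal plan of Proposition~\ref{prop:main} in terms of maps.

\section{Linear independence of Gaussian distributions}
\label{sec:indep}

As in~\cite{YS}, we state identifiability as a linear independence property. It allows us to equate coefficients whenever two finite combinations of Gaussian distributions are equal.

\begin{lemma}\label{lem:indep}
Distinct Gaussian distributions on $\R^d$ are linearly independent.
\end{lemma}

\begin{proof}
Number the coordinates from $0$ to $d-1$ and let $\xi(t)=(t,t^3,\dots,t^{3^{d-1}})$. For $\alpha=\NN(m,\Sigma)$ we have $\int e^{\langle\xi(t),x\rangle}d\alpha(x)=e^{p_\alpha(t)}$, where
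\begin{align*}
p_\alpha(t)&=\langle m,\xi(t)\rangle+\tfrac12\langle\xi(t),\Sigma\,\xi(t)\rangle\\
&=\sum_r m_r\,t^{3^r}+\frac12\sum_r\Sigma_{rr}\,t^{2\cdot3^r}+\sum_{r<s}\Sigma_{rs}\,t^{3^r+3^s}.
\end{align*}
The exponents are positive, and they are pairwise distinct because their expansions in base~$3$ differ. Hence, for $\alpha\neq\beta$, the polynomial $p_\alpha-p_\beta$ is not constant, and it tends to $+\infty$ or to $-\infty$ as $t\to+\infty$.

Suppose that $\sum_{\alpha\in F}c_\alpha\alpha=0$, where $F$ is a nonempty finite set of Gaussian distributions and no $c_\alpha$ is zero. Let $\beta\in F$ be the one whose polynomial is the largest for large $t$. Integrating $e^{\langle\xi(t),x\rangle-p_\beta(t)}$ against the relation gives
\[
0=\sum_{\alpha\in F}c_\alpha\,e^{p_\alpha(t)-p_\beta(t)}\;\xrightarrow[t\to+\infty]{}\;c_\beta ,
\]
a contradiction.
\end{proof}

\section{The distance $MW_2$ and its discrete formula}
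\label{sec:main}

\subsection{Definition}

\begin{defi}[\cite{DD}]
For two GMM $\mu_0$ and $\mu_1$ on $\R^d$,
\begin{equation}\label{eq:MW}
MW_2^2(\mu_0,\mu_1)=\inf\bigl\{\CC(\gamma)\;;\;\gamma\in\Pi(\mu_0,\mu_1)\cap GMM_{2d}(\infty)\bigr\}.
\end{equation}
\end{defi}

\subsection{Reduction to a linear program}

We can now prove the theorem of Delon and Desolneux. In the statement, covariances may be singular, components may be repeated and weights may vanish.

\begin{prop}\label{prop:main}
For any two GMM $\mu_0=\sum_{k=1}^{K_0}\pi_0^k\mu_0^k$ and $\mu_1=\sum_{l=1}^{K_1}\pi_1^l\mu_1^l$ on $\R^d$,
\begin{equation}\label{eq:LP}
MW_2^2(\mu_0,\mu_1)=\min_{w\in\Pi(\pi_0,\pi_1)}\sum_{k,l}w_{kl}\,W_2^2(\mu_0^k,\mu_1^l).
\end{equation}
The infimum in~\eqref{eq:MW} is attained at $\gamma^*=\sum_{k,l}w^*_{kl}\gamma_{kl}$, for every minimizer $w^*$ of~\eqref{eq:LP} and every choice of Gaussian $W_2$-optimal plans $\gamma_{kl}\in\Pi(\mu_0^k,\mu_1^l)$. In particular, if the $\mu_0^k$ have densities and $T_{kl}$ denotes the optimal map from $\mu_0^k$ to $\mu_1^l$, it is attained at
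\begin{equation}\label{eq:plan}
\gamma^*=\sum_{k,l}w^*_{kl}\,(\mathrm{Id},T_{kl})\#\mu_0^k .
\end{equation}
\end{prop}

\begin{proof}
Call $D$ the right-hand side of~\eqref{eq:LP}. The plans $\gamma_{kl}$ exist by Lemma~\ref{lem:plan}, and $\gamma^*$ is a GMM with marginals $\mu_0,\mu_1$ and cost $D$. The plan~\eqref{eq:plan} is a special case, because the maps~\eqref{eq:T} are affine. It remains to show that every GMM plan $\gamma$ costs at least $D$.

We may assume that each of the two mixtures has pairwise distinct components. Indeed, merging two equal components does not change $D$: add the two corresponding rows (or columns) of $w$ or, conversely, split the merged one in proportion to the two weights.

Write $\gamma=\sum_j a_j\gamma_j$ with $a_j>0$ and $\gamma_j$ Gaussian. The marginals $\alpha_j,\beta_j$ of $\gamma_j$ are Gaussian, and
\[
\sum_j a_j\alpha_j=\sum_k\pi_0^k\mu_0^k,
\qquad
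\sum_j a_j\beta_j=\sum_l\pi_1^l\mu_1^l .
\]
By Lemma~\ref{lem:indep}, every $\alpha_j$ is one of the $\mu_0^k$, and the $a_j$ with $\alpha_j=\mu_0^k$ add up to $\pi_0^k$. The same holds for the $\beta_j$. So if $w_{kl}$ is the sum of the $a_j$ with $(\alpha_j,\beta_j)=(\mu_0^k,\mu_1^l)$, then $w\in\Pi(\pi_0,\pi_1)$, and
\[
\CC(\gamma)=\sum_j a_j\,\CC(\gamma_j)\;\geq\;\sum_j a_j\,W_2^2(\alpha_j,\beta_j)
=\sum_{k,l}w_{kl}\,W_2^2(\mu_0^k,\mu_1^l)\;\geq\; D.\qedhere
\]
\end{proof}

The bound on the number of components \cite[Corollary~1]{DD} follows by the usual linear programming argument.

\begin{coro}\label{cor:sparse}
Some minimizer of~\eqref{eq:MW} belongs to $GMM_{2d}(K_0+K_1-1)$.
\end{coro}

\begin{proof}
Take a minimizer $w^*$ with as few nonzero entries as possible. The linear map sending a matrix to its row and column sums has rank at most $K_0+K_1-1$. If $w^*$ had more nonzero entries than this, some $v\neq0$ in the kernel would be supported on them. The matrix $w^*+sv$ is admissible for small $|s|$, so by optimality its cost does not depend on $s$. Since $v$ has a negative entry, we could increase $s$ until one more entry vanishes, contradicting the choice of $w^*$.
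\end{proof}

\subsection{Comparison with earlier proofs}

The two inequalities in the proof of Proposition~\ref{prop:main} are those of~\cite{DD}. The simplification lies in the two facts on which they rest.

The main one is Lemma~\ref{lem:indep}. The corresponding proof in~\cite{DD} first sets aside the Dirac masses on the line. It then ranks the remaining densities by variance and by mean, and removes them one at a time. In higher dimension, it shows that the directions along which two components merge form a null set, and it uses a second family of null sets to match the components found in different directions. The matching step can be saved by working with one well-chosen direction, as in~\cite{YS} or \cite[Theorem~2.1]{FMR}. One must then still prove that such a direction exists, and then prove the result on the line. The proof in \cite[Theorem~3.3]{FMR} avoids projections, but it quotes the linear independence of exponentials of entire functions, which is a deeper statement than the lemma. From these arguments we keep only Teicher's idea of dividing a transform by its dominant term. We need no density, no exceptional set, no case distinction and no induction.

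The other one is Lemma~\ref{lem:plan}. In~\cite{DD}, the optimal plans between components come from the explicit solution of the Gaussian transport problem. For the identity~\eqref{eq:LP} and the existence of a minimizer, the compactness argument of Section~\ref{sec:reminders} is enough, and it is indifferent to the rank of the covariances.

Two remarks explain the shape of the proof. First, any proof of~\eqref{eq:LP} also proves identifiability, so this step cannot be skipped. To see this, apply~\eqref{eq:LP} to two decompositions of the same GMM $\mu$. The plan $(\mathrm{Id},\mathrm{Id})\#\mu$ is a GMM of cost zero, so $w^*$ charges only pairs with $\mu_0^k=\mu_1^l$. Each Gaussian distribution therefore has the same total weight in the two decompositions.

Second, when $d\geq2$, no fixed finite family of lines $\R\theta_1,\dots,\R\theta_n$ can replace the curve. This obstruction is classical in tomography (compare \cite[Example~4.7]{FMR}). Choose nonzero vectors $v_i\perp\theta_i$. The convolution $(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_n})$ is a combination of Dirac masses whose Laplace transform $\prod_i(1-e^{\langle v_i,\xi\rangle})$ vanishes on all these lines, but not identically.

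\section{Several marginals}
\label{sec:multi}

Let $c$ be a real polynomial of degree at most two on $(\R^d)^J$. The case relevant to barycenters is $c(x)=\frac12\sum_{i,i'}\lambda_i\lambda_{i'}\|x_i-x_{i'}\|^2$, with positive weights $\lambda_i$ summing to one. We extend the notation $\Pi$ to measures and to nonnegative tensors with $J$ prescribed marginals. For Gaussian distributions $\alpha_0,\dots,\alpha_{J-1}$, let
\[
V_c(\alpha_0,\dots,\alpha_{J-1})=\inf_{\gamma\in\Pi(\alpha_0,\dots,\alpha_{J-1})}\int c\,d\gamma .
\]
The next statement contains \cite[Proposition~7]{DD}.

\begin{prop}\label{prop:multi}
Let $\mu_i=\sum_{k=1}^{K_i}\pi_i^k\mu_i^k$, $0\leq i\leq J-1$, be GMM on $\R^d$. Then, with $\mathbf k=(k_0,\dots,k_{J-1})$,
\[
\min_{\gamma\in\Pi(\mu_0,\dots,\mu_{J-1})\cap GMM_{Jd}(\infty)}\int c\,d\gamma
=\min_{w\in\Pi(\pi_0,\dots,\pi_{J-1})}\sum_{\mathbf k}w_{\mathbf k}\,V_c(\mu_0^{k_0},\dots,\mu_{J-1}^{k_{J-1}}).
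\]
Each $V_c$ on the right is attained at a Gaussian plan $\gamma_{\mathbf k}$, and if $w^*$ is a minimizer on the right, then $\sum_{\mathbf k}w^*_{\mathbf k}\gamma_{\mathbf k}$ is a minimizer on the left.
\end{prop}

\begin{proof}
Among plans with given Gaussian marginals, the mean is fixed and $\int c\,d\gamma$ is an affine function of the covariance. The positive semi-definite matrices with $J$ prescribed diagonal blocks form a nonempty compact set, and each of them is the covariance of a Gaussian plan. Hence the $\gamma_{\mathbf k}$ exist (this reduction to covariances is also used in \cite[Section~4.2]{DPKRG}). The plan $\sum_{\mathbf k}w^*_{\mathbf k}\gamma_{\mathbf k}$ is admissible, and its cost is the right-hand side.

Conversely, merge equal components as before, and let $\gamma=\sum_j a_j\gamma_j$ be admissible, with $a_j>0$ and $\gamma_j$ Gaussian. Lemma~\ref{lem:indep}, applied to each of the $J$ marginals, shows that every $\gamma_j$ lies in $\Pi(\mu_0^{k_0},\dots,\mu_{J-1}^{k_{J-1}})$ for exactly one $\mathbf k$. It also shows that the sums $w_{\mathbf k}$ of the corresponding $a_j$ form an element of $\Pi(\pi_0,\dots,\pi_{J-1})$. Bounding each $\int c\,d\gamma_j$ from below by the corresponding $V_c$ gives the reverse inequality.
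\end{proof}

\section{Discussion and conclusion}

The discrete formula for $MW_2$ follows from two elementary observations. A quadratic cost cannot distinguish a plan from the Gaussian distribution with the same mean and covariance. And along one fixed curve, the ratio of the Laplace transforms of two distinct Gaussian distributions tends to zero or to infinity. The second observation uses the fact that these transforms are exponentials of polynomials. It does not apply to heavy-tailed families such as Student distributions, for which the identifiability hypothesis of~\cite{DEN,LZ} has to be checked by other means.

\section*{Appendix: proof of the formula for the optimal map}

We verify~\eqref{eq:T} by completing a square, which is the quadratic case of the convexity argument of Knott and Smith~\cite{KS}. The matrix $A$ is symmetric positive semi-definite and satisfies $A\Sigma_0A=\Sigma_1$. Thus $T$ sends $\NN(m_0,\Sigma_0)$ to $\NN(m_1,\Sigma_1)$.

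Write an arbitrary plan as the law of $(m_0+X,m_1+Y)$, so that its cost is $\|m_0-m_1\|^2+\E\|X-Y\|^2$. Since $Y$ has the same law as $AX$, it lies almost surely in the range of $A$. With $A^+$ the pseudo-inverse of $A$, we therefore have, almost surely,
\[
\|X-Y\|^2=\langle X,(I-A)X\rangle+\langle Y,(I-A^+)Y\rangle+\langle Y-AX,\,A^+(Y-AX)\rangle .
\]
The expectations of the first two terms depend only on the marginals. As $A^+$ is positive definite on the range of $A$, the third term is nonnegative and vanishes exactly when $Y=AX$. Hence $(\mathrm{Id},T)\#\NN(m_0,\Sigma_0)$ is the unique optimal plan.\qed

\end{document}
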